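# Keyless Covert Communication via Channel State Information and Private Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive-rate covert communication over a finite memoryless channel with an i.i.d. state when the transmitter may randomize. For deterministic encoders and a state known at both legitimate terminals, ZivariFard, Bloch and Nosratinia gave single-letter capacity formulas under non-causal, causal and strictly causal state information. We show that private randomness separates the third case from the first two. With non-causal or causal information, we determine the capacity at every rate of private randomness and prove an exponential strong converse. The formula holds for every channel if a shared key of sublinear length is allowed, and with no key under a strict feasibility condition. It can be positive when the deterministic capacity is zero. With strictly causal information and unrestricted private randomness, no algorithm approximates the capacity of every channel to within any fixed number of bits, even when the warden also sees the state. Finally, if the receiver's output is a function of the input and the state, we find single-letter capacities for causal and strictly causal information at the transmitter alone, with unrestricted private randomness and the same provisos on the key.

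## I. Introduction

A transmission is covert if a warden cannot tell its channel output from the output produced by an innocent input. On most memoryless channels, $n$ uses carry only $O(\sqrt n)$ covert bits [1]–[3]. Lee *et al.* [4] showed that Channel State Information (CSI) at the transmitter can make the rate positive, and found the capacity when a long secret key is available. ZivariFard, Bloch and Nosratinia [5] drew the key from the state instead. With non-causal CSI at both terminals, their main result [5, Theorem 1] expresses the capacity as the largest $I(X;Y|S)$ over inputs that preserve the warden's output distribution and satisfy
$$H(S|Z)>I(X;Z|S)-I(X;Y|S). \tag{1}$$
Theorems 2 and 3 of [5] are the causal and strictly causal counterparts, and their schemes assume a shared key for the first block. For CSI at the transmitter alone, [5] gives bounds that do not meet in general. Later work treats action-dependent states [6] and quantum channels [7].

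The converses behind (1) use the assumption that the channel input is a function of the message and the states. For wiretap channels, randomization at the encoder is essential [9], and the amount needed has been quantified [10], [11]. For covert communication without state, ZivariFard, Wang and Ashikhmin [8, Theorem 1] recently gave the rate–key region for unrestricted stochastic encoders. To our knowledge, the corresponding problem with CSI at both terminals has not been solved.

This paper removes the restriction to deterministic encoders.

- For non-causal and causal CSI at both terminals, Theorem 1 gives the capacity as a function of the rate $\rho$ of private randomness, with an exponential strong converse. The formula reduces to that of [5] at $\rho=0$, and to that of [8] at zero key rate when $\rho=\infty$ and the state is constant.
- For strictly causal CSI at both terminals and $\rho=\infty$, Theorem 2 shows that the capacity cannot be approximated algorithmically. Thus [5, Theorem 3] has no computable extension to stochastic encoders.
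- For semi-deterministic channels and $\rho=\infty$, Theorem 3 gives the capacity with causal or strictly causal CSI at the transmitter alone. The warden's channel is arbitrary.

Theorems 1 and 3 allow a shared key of $o(n)$ bits. They need no key when their entropy constraints can be met strictly.

The proofs of Theorems 1 and 3 combine known tools. These are superposition coding for limited randomness [10], [11], block-Markov key extraction from the state [5], [12] or from the receiver's output [13], the auxiliary variable of [9], and the change of measure of Tyagi and Watanabe [14].

Most of the new work is in Theorem 2. Uncomputability is known for channels with memory [15], for networks (see [16], which also reports results of Peng on relay and interference channels), and for quantum capacity [17]. Like [17], we start from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [18], [19]. Our channel is classical and memoryless, has one transmitter and no output feedback, and reveals its state to every party. We show that any nearly optimal code for it must copy symbols from one time to another along permutations that almost pass a given test.

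## II. Preliminaries

Alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write $D$ for relative entropy and $\|P-Q\|=\frac12\sum_x|P(x)-Q(x)|$.

The channel is $W_{Y,Z|X,S}$. The receiver observes $Y$, the warden observes $Z$, and the states are i.i.d. with law $Q_S$. The innocent input $x_0$ induces $Q_0=\sum_sQ_S(s)W_{Z|X,S}(\cdot|x_0,s)$. We assume that $Q_S$ and $Q_0$ have full support.

A code of length $n$ uses three independent strings of uniform bits, all independent of the states: the message $M$, the transmitter's private randomness $J$, and a shared key $K$. The input $X_i$ is a function of $(M,J,K)$ and of $S^n$, $S^i$ or $S^{i-1}$, for non-causal (NC), causal (C) or strictly causal (SC) CSI respectively. The decoder sees $(K,Y^n,S^n)$ if both terminals have CSI (TR), and $(K,Y^n)$ if only the transmitter does (T).

A sequence of codes has *private rate* $\rho$ if $\limsup_n H(J)/n\le\rho$. For $\rho=\infty$, we let $J$ have any finite distribution. A rate $R$ is achievable if $\liminf_n H(M)/n\ge R$, the error probability $P_e$ tends to zero, and $D(P_{Z^n}\|Q_0^{\otimes n})\to0$. We denote the supremum of achievable rates by $C(\rho)$ when there is no key and by $\bar C(\rho)$ when $H(K)=o(n)$. A subscript indicates the CSI. Clearly $C(\rho)\le\bar C(\rho)$.

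Theorem 2 rests on the following result. For a free group $\mathsf F$ acting on a set, $\operatorname{Stab}(x)$ denotes the stabilizer of $x$.

**Lemma 1** (Subgroup Tests [18, Theorems 7.3 and 7.4], [19, Theorem 2.31]). *From a Turing machine one can compute a finitely generated free group $\mathsf F$, a ball $\mathcal B\subset\mathsf F$ of positive radius about the identity, a family $\mathcal F$ of subsets of $\mathcal B$, and a rational $\lambda>0$, with the following properties.*

1. *If the machine halts, then $\mathsf F$ acts on some nonempty finite set so that $\operatorname{Stab}(x)\cap\mathcal B\in\mathcal F$ for every point $x$.*
2. *Otherwise, in every action of $\mathsf F$ on a nonempty finite set, $\operatorname{Stab}(x)\cap\mathcal B\notin\mathcal F$ for at least a fraction $\lambda$ of the points.*

The cited theorems, restated in gap form in [17, Proposition 2], concern tests made of finitely many challenges. To obtain the form above, let $\mathcal B$ contain all words in the challenges, and let $\mathcal F$ consist of the subsets that pass every challenge of positive probability.

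## III. Channel State Information at the Transmitter and the Receiver

### A. Non-Causal and Causal Channel State Information

**Theorem 1.** *For $\rho\in[0,\infty]$, let*
$$C^*(\rho)\triangleq\max_{P\in\mathcal D_\rho}I(U;Y|S),$$
*where*
$$\mathcal D_\rho\triangleq\left\{\begin{array}{l}P=Q_SP_{U,X|S}W_{Y,Z|X,S}:\\ P_Z=Q_0\\ H(S|Z)\ge I(U;Z|S)-I(U;Y|S)\\ H(S|Z)+\rho\ge I(X;Z|S)-I(U;Y|S)\\ |\mathcal U|\le|\mathcal X|+1\end{array}\right\}. \tag{2}$$

*(a) For every channel, $\bar C_{\rm NC\text{-}TR}(\rho)=\bar C_{\rm C\text{-}TR}(\rho)=C^*(\rho)$.*

*(b) If some $P\in\mathcal D_\rho$ satisfies both entropy inequalities strictly, then also $C_{\rm NC\text{-}TR}(\rho)=C_{\rm C\text{-}TR}(\rho)=C^*(\rho)$.*

*(c) For every $R>C^*(\rho)$ there is $c>0$ such that every sequence of NC-TR codes with rate at least $R$, private rate $\rho$ and $H(K)=o(n)$ satisfies, for all large $n$,*
$$P_e+\|P_{Z^n}-Q_0^{\otimes n}\|\ge1-2^{1-cn}.$$

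**Remark 1** (Interpretation). The layer $U$, which the receiver decodes, must be hidden by the message and by the secret part of the state. Private randomness can pay for hiding the rest of the input.

**Remark 2** (Comparison With [5]). At $\rho=0$ the choice $U=X$ is optimal, and both inequalities become the non-strict form of (1). The hypothesis of (b) then says that some input with $P_Z=Q_0$ satisfies (1), which is needed for the maximum in [5] to be over a nonempty set. Our causal scheme replaces the initial shared key of [5] by $O(\sqrt n)$ private bits. For any $\rho$, the hypothesis of (b) holds if $H(S|Z)>0$ under the innocent input.

The proof is in Appendix A.

### B. Strictly Causal Channel State Information

**Theorem 2.** *Given a Turing machine and a positive integer $g$, one can compute a channel with rational probabilities and a rational number $\theta$ such that the state is uniform, the state is a component of $Z$, and the following hold.*

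*(a) If the machine halts, then $C_{\rm SC\text{-}TR}(\infty)\ge\theta+g$, even if $P_{Z^n}=Q_0^{\otimes n}$ is required exactly.*

*(b) If the machine does not halt, then $\bar C_{\rm SC\text{-}TR}(\infty)\le\theta$.*

*Consequently, no algorithm approximates $C_{\rm SC\text{-}TR}(\infty)$ or $\bar C_{\rm SC\text{-}TR}(\infty)$ on all channels to within a fixed additive constant.*

**Remark 3** (Effect of the Delay). By Theorem 1, knowing future states adds nothing to knowing the present one. A delay of one symbol, on the other hand, rules out every general formula that can be evaluated to a prescribed precision. Appending $S$ to $Y$ gives the same conclusion for strictly causal CSI at the transmitter alone.

The proof is in Appendix B.

## IV. Channel State Information Only at the Transmitter

Call a channel *semi-deterministic* if $Y$ is a function of $(X,S)$. We allow one exception: the input $x_0$ may act as a random choice among the other inputs, with probabilities that do not depend on the state. In that case $X$ below ranges over the other inputs.

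**Theorem 3.** *For a semi-deterministic channel, let*
$$\mathcal D_{\rm C}\triangleq\left\{\begin{array}{l}P=Q_SP_UP_{X|U,S}W_{Y,Z|X,S}:\\ P_Z=Q_0\\ H(Y|Z)\ge I(U;Z|Y)\\ |\mathcal U|\le|\mathcal S||\mathcal X|+1\end{array}\right\},$$
*and let $\mathcal D_{\rm SC}$ be the subset on which $P_{X|U,S}=P_{X|U}$. Then*
$$\bar C_{\rm C\text{-}T}(\infty)=\max_{\mathcal D_{\rm C}}I(U;Y),\qquad \bar C_{\rm SC\text{-}T}(\infty)=\max_{\mathcal D_{\rm SC}}I(U;Y).$$
*In either case, $\bar C$ may be replaced by $C$ if some member of the corresponding set satisfies the entropy inequality strictly.*

**Remark 4** (CSI at the Receiver). Replacing $Y$ by $(Y,S)$ gives $\bar C_{\rm SC\text{-}TR}(\infty)$ for every semi-deterministic channel.

The key is now extracted from the receiver's output, which the transmitter can compute. The proof is in Appendix E.

## V. Example

Let $0<a<b<1$. An input is either a pair of bits $(B,F)$ or $x_0$. On input $x_0$, the channel draws $(B,F)$ uniformly. The state is Bernoulli$(a)$, and $Y$ equals $B$ if $S=1$ and is an erasure otherwise. The warden observes $S$ and $F$, and independently with probability $b$ also observes $B$.

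**Proposition 1.** *For this channel,*
$$C_{\rm NC\text{-}TR}(\rho)=C_{\rm C\text{-}TR}(\rho)=\min\{a,\rho/b\},\qquad C_{\rm SC\text{-}TR}(\infty)=C_{\rm SC\text{-}T}(\infty)=\frac{a^2(1-b)}{(1-a)b}.$$

Deterministic encoders therefore achieve rate zero under all three kinds of CSI. For $a=1/3$ and $b=2/3$, stochastic encoders achieve $1/3$ with causal CSI and $1/12$ with strictly causal CSI.

*Proof.* Here $H(S|Z)=0$, and $P_Z=Q_0$ means that $(B,F)$ is uniform given each state. Put $t=\mathbb P(X\ne x_0,S=1)\le a$. Then $I(U;Y|S)\le t$ and $I(X;Z|S)\ge(1+b)t$, so (2) forces $bt\le\rho$.

Conversely, when $S=1$, send a uniform pair with probability $t/a$. In all other cases send $x_0$. Let $U=B$ when a pair is sent, and let $U$ be blank otherwise. Then $I(U;Y|S)=t$, $I(U;Z|S)=bt$ and $I(X;Z|S)=(1+b)t$. For $\rho>0$, both inequalities in (2) are strict at small $t>0$. Theorem 1 now gives the first formula.

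Since $Y$ determines $S$, the two strictly causal capacities coincide. On $\mathcal D_{\rm SC}$,
$$I(U;Y)=aI(U;B),\qquad H(Y|Z)=a(1-b),\qquad I(U;Z|Y)\ge(1-a)b\,I(U;B).$$
The last relation is an equality when $U$ is an erased copy of $B$ and $F$ is independent of $(U,B)$. Such choices give every value of $I(U;B)$ in $[0,1]$. A constant $U$ makes the constraint strict, so Theorem 3 gives the second formula. ∎

## VI. Conclusion

With private randomness and CSI at both terminals, the non-causal and causal covert capacities share one single-letter formula, while the strictly causal capacity with unrestricted randomness is uncomputable in general. We have not determined the capacity with no key at all when the entropy constraints cannot be met strictly. Nor have we treated strictly causal CSI at a fixed finite $\rho>0$.

## Appendix A: Proof of Theorem 1

### A. Achievability Proof

The following lemma also serves for Theorem 3. Let $\bar Y$ denote the receiver's observation in one channel use, that is, $(Y,S)$ or $Y$.

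**Lemma 2.** *Let $V$ be a function of $\bar Y$ that is also a function of $(X,S)$. Let $(T,T')$ be independent of $S$, let $X=x(T',S)$, and suppose $P_Z=Q_0$. Let $R>0$, and let $R_0,\rho\ge0$ be finite, with*
$$R<I(T;\bar Y),\qquad R+R_0+H(V|Z)>\max\{I(T;V,Z),\ I(T,T';V,Z)-\rho\}. \tag{3}$$
*Then $R$ is achievable with causal CSI, private rate $\rho$, and a shared key of rate $R_0$. No key is used if $R_0=0$. Strictly causal CSI suffices if $x$ does not depend on $S$.*

*Proof.* If $H(V|Z)=0$, put $R_1=0$. Otherwise choose $0<R_1<H(V|Z)$ so that (3) holds with $R_1$ in place of $H(V|Z)$. Put $R'=R+R_0+R_1$ and $O=(V,Z)$. Rounding to whole bits affects the bounds below only by constant factors.

*One block.* Draw $2^{rR'}$ words $T^r(l)$ i.i.d. from $P_T^{\otimes r}$. For each of them, draw $2^{r\rho}$ words $T'^r(l,j)$ through $P_{T'|T}^{\otimes r}$. The index $l$ consists of a message, $rR_0$ unused bits of $K$, and an extracted key of $rR_1$ bits. The index $j$ is private. The encoder sends $x(T'_i(l,j),S_i)$.

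For uniform indices, Jensen's inequality applied to the unsent words gives
$$\mathbb E\,D(P_{O^r}\|P_O^{\otimes r})\le\mathbb E\log\left(1+2^{\imath(T^r;O^r)-rR'}+2^{\imath(T^r,T'^r;O^r)-r(R'+\rho)}\right). \tag{4}$$
Here $\imath$ is the information density, and the right side is evaluated under the i.i.d. law. Likewise, if $\Phi$ is a uniformly random map from $\mathcal V^r$ to $rR_1$ bits and $(V^r,Z^r)$ is i.i.d., then
$$\mathbb E\,D(P_{\Phi(V^r),Z^r}\|\mathrm{Unif}\times Q_0^{\otimes r})\le\mathbb E\log\left(1+2^{rR_1}P_{V|Z}^{\otimes r}(V^r|Z^r)\right). \tag{5}$$
The left side of (5) is zero if $R_1=0$.

Apply $\ln(1+y+y')\le(y^\tau+y'^\tau)/\tau$ with small $\tau>0$. The expectations factor over the letters, so the left sides of (4) and (5) decay exponentially in $r$. The receiver knows both keys and $R<I(T;\bar Y)$, so the average decoding error also decays exponentially [22].

By Markov's and Pinsker's inequalities, we can fix a codebook and a map $\Phi$ with the following property. For uniform indices, both the error probability and $\|P_{\Phi(V^r),Z^r}-\mathrm{Unif}\times Q_0^{\otimes r}\|$ are at most an exponentially small $\epsilon_r$.

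*Chaining.* Use blocks $0,1,\dots,r$, each of length $r$. Block $0$ carries no message. It uses a second codebook, of rate larger than $\log|\mathcal O|$, indexed by private bits alone. By (4), we may assume that it satisfies the same bound on total variation. After each block, both terminals compute $\Phi(V^r)$ and use it as the extracted key of the next block.

By induction and the triangle inequality, the warden's output up to block $j$, together with the key extracted from block $j$, is within $(j+1)\epsilon_r$ of $Q_0^{\otimes r(j+1)}\times\mathrm{Unif}$. For $n=r(r+1)$, both $P_e$ and $\delta\triangleq\|P_{Z^n}-Q_0^{\otimes n}\|$ are therefore $O(r^2\epsilon_r)$. Continuity of entropy gives
$$D(P_{Z^n}\|Q_0^{\otimes n})\le n\delta\log\frac{|\mathcal Z|}{\min_zQ_0(z)}+h(\delta)\to0.$$
Block $0$ uses $O(\sqrt n)$ private bits. Other lengths are reached by appending $O(\sqrt n)$ innocent symbols. ∎

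Fix $P\in\mathcal D_\rho$ with $I(U;Y|S)>0$. If $\rho=\infty$, replace it by any finite value above $\log|\mathcal Z|$. Independently for each $s$, and independently of $S$, draw $(U_s,X_s)\sim P_{U,X|S=s}$. Set $T=(U_s)_s$, $T'=(X_s)_s$, $X=X_S$ and $V=S$. Then
$$I(T;Y,S)=I(U;Y|S),\quad I(T;S,Z)=I(U;Z|S),\quad I(T,T';S,Z)=I(X;Z|S).$$
Thus (3) holds for $R=I(U;Y|S)-\epsilon$ and $R_0=2\epsilon$. Letting $\epsilon$ tend to zero slowly with $n$ gives $\bar C_{\rm C\text{-}TR}(\rho)\ge C^*(\rho)$.

If both inequalities in (2) are strict, we may take $R_0=0$ for small $\epsilon$. Their slacks are
$$H(S)-H(Q_0)+H(Z|U,S)+I(U;Y|S)$$
and
$$\rho+H(S)-H(Q_0)+H(Z|X,S)+I(U;Y|S).$$
Both slacks and the objective are concave under time sharing, provided the selector is included in $U$. Mixing an optimal law with a small amount of a strictly feasible law therefore proves achievability in (b).

### B. Converse Proof

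It suffices to prove (c). Only the two marginal channels matter, so we assume $W_{Y,Z|X,S}=W_{Y|X,S}W_{Z|X,S}$. Define
$$\mathcal Z_n=\{z^n:P_{Z^n}(z^n)\le2^{cn}Q_0^{\otimes n}(z^n)\},\qquad E=\{\hat M=M,\ Z^n\in\mathcal Z_n\}.$$
Since $Q_0^{\otimes n}(\mathcal Z_n^c)\le2^{-cn}$,
$$1-P_e\le\mathbb P(E)+2^{-cn}+\|P_{Z^n}-Q_0^{\otimes n}\|.$$
Suppose (c) fails. Then for every $c>0$ there is a code with rate $R_n\ge R-c$, with at most $cn$ key bits and $n(\rho+c)$ private bits, and with $\mathbb P(E)>2^{-cn}$.

From now on, compute entropies under $\tilde P=P(\cdot|E)$. We have $D(\tilde P\|P)\le cn$ and $D(\tilde P_{Z^n}\|Q_0^{\otimes n})\le2cn$. Put $G=(M,K,S^n)$ and $U_i=(G,Y^{i-1},Z_{i+1}^n)$. Let $N$ be independent and uniform on $[n]$. Set $U=(N,U_N)$ and $(S,X,Y,Z)=(S_N,X_N,Y_N,Z_N)$. The chain rule and convexity give
$$D(\tilde P_S\|Q_S)\le c,\qquad D(\tilde P_Z\|Q_0)\le2c,\qquad H(Z^n)\ge nH(Z)-2cn. \tag{6}$$

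Under $\tilde P$, the message is a function of $(K,S^n,Y^n)$. Hence
$$n(R_n-c)\le H(M|K,S^n)\le nH(Y|S)-H(Y^n|G)\le nI(U;Y|S). \tag{7}$$
Next, $I(G;Z^n)\le H(G)$, together with (6) and (7), gives
$$nH(Z)-2cn-H(Z^n|G)\le cn+nH(S)+nH(Y|S)-H(Y^n|G).$$
Telescoping $H(Y^i,Z_{i+1}^n|G)$ over $i$ shows that
$$H(Y^n|G)-H(Z^n|G)=n[H(Y|U,S)-H(Z|U,S)].$$
Therefore
$$I(U,S;Z)\le H(S)+I(U;Y|S)+3c. \tag{8}$$
For finite $\rho$, we also have $I(X^n,S^n;Z^n)\le H(M,J,K,S^n)$. With (6) and (7), this gives
$$I(X,S;Z)\le H(S)+I(U;Y|S)+\rho+5c. \tag{9}$$

It remains to restore the channel law. Given $(G,X^n)$, the event $E$ is the intersection of a condition on $Y^n$ and a condition on $Z^n$. These two sequences thus remain conditionally independent under $\tilde P$. By convexity,
$$nD(\tilde P_{Y|U,S,X}\|W_{Y|X,S}|\tilde P)\le\sum_iD(\tilde P_{Y_i|G,X^n,Y^{i-1}}\|W_{Y|X,S}|\tilde P)\le cn.$$
The same bound holds for $Z$, with the order of time reversed.

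Now keep $\tilde P_{U,X|S}$, replace $\tilde P_S$ by $Q_S$, and generate the outputs through $W$. By Pinsker's inequality, the laws of $(U,S,X,Y)$ and $(U,S,X,Z)$ move by $O(\sqrt c)$. Conditional entropy is continuous uniformly in the size of the conditioning alphabet [23]. The single-letter quantities in (7)–(9) therefore change by amounts that vanish with $c$.

For each $s$, the support lemma [24, Appendix C] reduces $|\mathcal U|$ to $|\mathcal X|+1$ while preserving $P_{X|S=s}$, $H(Y|U,S=s)$ and $H(Z|U,S=s)$. A limit point as $c\to0$ belongs to $\mathcal D_\rho$ by (6), (8) and (9). By (7), it has $I(U;Y|S)\ge R$. This contradicts $R>C^*(\rho)$. ∎

## Appendix B: Proof of Theorem 2

### A. Two Lemmas

The first lemma encodes labels so that they cannot be changed by splicing or shifting words. It is related to the algebraic manipulation detection codes of Cramer *et al.* [20]. For $c\in\mathbb F_2^d$, let $c_I$ be $c$ with the coordinates outside $I$ set to zero.

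**Lemma 3.** *Given a finite set $\mathcal L$, one can compute $d\ge2$ and disjoint sets $\mathcal K_\ell\subset\mathbb F_2^d$, $\ell\in\mathcal L$, of equal size and with union $\mathcal K$, such that:*

*(i) any two coordinates of a uniform word of $\mathcal K_\ell$ are independent fair bits;*

*(ii) if $\emptyset\ne I\subseteq[d]$, $z\in\mathbb F_2^d$, and $z+c_I\in\mathcal K$ for all $c\in\mathcal K_\ell$, then $I=[d]$ and $z+\mathcal K_\ell=\mathcal K_\ell$.*

The proof is in Appendix C. A word of $\mathcal K_\ell$ is said to have *label* $\ell$.

For $m\ge2$, put
$$\gamma_q=\frac{q}{1+\dots+m}\quad(q\in[m]),\qquad\kappa=\sum_q\gamma_q^2,\qquad\alpha=1-h(4/9).$$
We use two random measurements of a vector in $\mathbb F_2^m$.

- A *pair test* draws $q\sim\gamma$ and a uniform $q'\ne q$. It outputs both positions and both bits.
- A *probe of rate $x$* outputs an erasure with probability $1-x$. Otherwise it draws $q\sim\gamma$ and outputs $q$ together with the bit at $q$, flipped with probability $1/3$.

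Two such noisy readings of one fair bit have mutual information $\alpha$.

Consider a random variable $G$ and random vectors $B_i^{\rm out},B_i^{\rm in}\in\mathbb F_2^m$, $i\in[n]$. We call these vectors the *out-sites* and *in-sites*, and we always measure different sites independently. The *pattern* of a measurement lists its erasures and positions. Its *deficiency* is the expected number of bits read, minus their conditional entropy given $G$ and the pattern. Let $nF(s,t)$ be the deficiency when out-sites are probed at rate $s$ and in-sites at rate $t$.

**Lemma 4.** *Let $1/\eta\ge2^{16}$ be an integer, $p=\eta4^{-1/\eta}$ and $\xi=\eta^{1/4}$. Suppose that pair tests on all out-sites have deficiency at most $np^2$, that the same holds for the in-sites, and that $F(p,p)\ge(\alpha\kappa-2\eta)p^2$.*

*Then there is a variable $\Omega$, consisting of $G$ and a measurement with an independent pattern that reads at most $2\eta n$ bits on average, with the following property. There are permutations $\pi_q$ of $[n]$ and bits $\delta_{i,q}$, all determined by $\Omega$, such that*
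$$\sum_{i,q}\mathbb P\left(B^{\rm in}_{i,q}\ne B^{\rm out}_{\pi_q(i),q}+\delta_{i,q}\right)=O(\xi)n. \tag{10}$$
*The implied constant is computable from $m$.*

The proof is in Appendix D.

### B. The Channel

Take $\mathsf F,\mathcal B,\mathcal F,\lambda$ from Lemma 1. Let $e$ be the identity and $\mathcal B_1$ the ball of radius one.

A *name* is a pair consisting of a color in $[|\mathcal B|]$ and a bit. A *table* is a map from $\mathcal B$ to names. Apply Lemma 3 to the set $\mathcal L$ of all names and tables. There is one *name port* for each $w\in\mathcal B$ and one *table port* for each $u\in\mathcal B_1$. Each port holds a word of length $d$. Let $m$ be the total number of positions.

A *configuration* $\Xi$ consists of a color and one incoming word of $\mathcal K$ for each port. The labels must be names on name ports and tables on table ports. The tables $T^u$, $u\in\mathcal B_1$, must satisfy two rules.

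- **(R1)** $T^u(w)=T^e(wu)$ whenever $w,wu\in\mathcal B$.
- **(R2)** If $T^e(w)$ has the same color as $T^e(e)$, then the two names are equal. The set of all such $w$ belongs to $\mathcal F$.

Let $\mathcal C$ be the set of configurations. Part C below shows that $\mathcal C$ is nonempty if the machine halts. If $\mathcal C$ is empty, we may therefore output a channel with constant $Y$ and $Z=S$, and take $\theta=0$. Assume from now on that $\mathcal C$ is nonempty.

A *coin* $A\in\mathcal A$ consists of one bit and, for each port, an index in $[|\mathcal K_\ell|]$. A configuration and a coin determine a name $\nu$, formed from the configuration's color and the coin's bit. They also determine one outgoing word for each port:

- on each name port, its label is $\nu$;
- on each table port, its label is the table of the incoming names;
- the coin's index for the port selects the word within $\mathcal K_\ell$.

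Let $B^{\rm in}$ and $B^{\rm out}$ be the concatenations of the incoming and outgoing words.

An input is a configuration together with a list of coins $A(1),\dots,A(L)$. The state $S$ is uniform on $[L]$ and selects the coin $A=A(S)$. Let $A^-$ be the list of the other $L-1$ coins. The outputs are
$$Y=(\text{probes of rate }p\text{ of }B^{\rm out}\text{ and of }B^{\rm in}),\qquad Z=(S,\ A^-,\ \text{pair test of }B^{\rm in}).$$
The additional input $x_0$ acts as a random ordinary input. It has the color and labels of one fixed configuration, independent uniform words with those labels, and a uniform list. By Lemma 3(i), under $Q_0$ the list $A^-$ and the two tested bits are jointly uniform given the state and the positions.

In the rest of this appendix, implied constants are computable from $\mathcal B$ and do not depend on $\eta$, $L$, $n$ or the code. We fix $\eta<\alpha\kappa$ at the end of Part D, take $p$ and $\xi$ as in Lemma 4, and finally choose $L$ with
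$$(L-1)p^2\ge1+\log(|\mathcal A||\mathcal C|). \tag{11}$$

### C. Achievability When the Machine Halts

We show that $C_{\rm SC\text{-}TR}(\infty)\ge\alpha\kappa p^2$.

Take an action on $[N]$ as in Lemma 1(1). Disjoint unions make $N$ arbitrarily large. The graph joining $x$ to each $wx\ne x$, $w\in\mathcal B$, has degrees below $|\mathcal B|$. Fix a proper coloring of it with $|\mathcal B|$ colors.

Use $N'$ blocks of $N$ times each. Let $U$ be a tuple of independent uniform bijections, one per block, which assign the *roles* $x\in[N]$ to the times. All lists are drawn privately and uniformly. The time with role $x$ uses the color of $x$. On the port indexed by a group element $w$, it takes as incoming word the outgoing word of role $wx$ on the same port in the previous block. Strictly causal CSI suffices to compute this word. The transmitter starts the process by privately simulating two earlier blocks, the first of which needs only name ports.

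With this rule, $T^u(w)$ at role $x$ is the name of role $wux$ two blocks earlier. Hence (R1) holds. Rule (R2) holds because the coloring is proper and $\operatorname{Stab}(x)\cap\mathcal B\in\mathcal F$.

The selected coins are i.i.d. uniform and independent of the states and the unselected coins. Given $U$ and all name bits, the labels are fixed and the outgoing words are independent and uniform in their sets $\mathcal K_\ell$. Each is used at most once as an incoming word. By Lemma 3(i), the warden's output has law exactly $Q_0^{\otimes NN'}$ for every value of $U$. For the same reason, the receiver's outputs within any one block are i.i.d., with the law $P_0$ obtained by probing two independent uniform vectors.

The receiver's outputs, listed by role, are independent of $U$. Listed by time, they are the same outputs uniformly permuted within each block. Conditioning on the list by roles and counting types gives
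$$H(Y^{NN'})\ge N'\big(NH(P_0)-|\mathcal Y|\log(N+1)\big).$$

Given $U$, call an out-site and an in-site a *hit* if both are read at the same position $q$ and the rule above copies that position from the first to the second. Each site is read at most once, so hits are disjoint. Their expected number is $N(N'-1)\kappa p^2$, and the two readings in a hit have joint entropy $2-\alpha$. By subadditivity,
$$H(Y^{NN'}|U)\le NN'H(P_0)-N(N'-1)\alpha\kappa p^2.$$

Independent repetitions of this procedure form a memoryless channel from $U$ to $Y^{NN'}$. Any code for that channel induces exactly the innocent law at the warden and uses no key. The channel coding theorem, with $N,N'\to\infty$, proves the claim.

### D. Converse When the Machine Does Not Halt

We show that $\bar C_{\rm SC\text{-}TR}(\infty)\le R\triangleq(\alpha\kappa-\eta)p^2$.

Suppose not. By treating surplus message bits as private randomness, we obtain reliable covert codes with $H(M)=\lfloor nR\rfloor$ and $H(K)=o(n)$. The transmitter can simulate $x_0$, so we assume that $x_0$ is never sent. Let $n$ be large, put $G=(M,K,S^n)$, and write $\Delta(V|V')=\log|\mathcal V|-H(V|V')$.

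*Step 1: The hypotheses of Lemma 4.* Fano's inequality gives
$$nR-o(n)\le I(M;Y^n|K,S^n)\le nF(p,p),$$
so $F(p,p)\ge(\alpha\kappa-2\eta)p^2$.

The average divergence of $P_{Z^n|G}$ from the innocent law given $S^n$ is
$$I(M,K;Z^n|S^n)+D(P_{Z^n}\|Q_0^{\otimes n})\le nR+o(n)\le np^2.$$
This bounds both the deficiency of the pair tests on the in-sites and $\Delta(A_1^-,\dots,A_n^-|G)$.

Put $\Pi_i=(M,K,S^{i-1},\Xi^i,A^{i-1})$. By strict causality, $\Pi_i$ and the list sent at time $i$ are jointly independent of $S_i^n$. Subadditivity of entropy then gives
$$\Delta(A_i^-|G,\Xi^i,A^{i-1})\ge\frac1L\sum_s\sum_{l\ne s}\Delta(A_i(l)|\Pi_i)=(L-1)\,\Delta(A_i|G,\Xi^i,A^{i-1}).$$
The left sides sum to at most
$$\Delta(A_1^-,\dots,A_n^-|G,\Xi^n,A^n)\le np^2+n\log(|\mathcal A||\mathcal C|).$$
By (11), we conclude that
$$\sum_i\Delta(A_i|G,\Xi^i,A^{i-1})\le np^2. \tag{12}$$

For a fixed configuration, a uniform coin makes any two outgoing bits uniform. By the chain rule and data processing, (12) therefore also bounds the deficiency of the pair tests on the out-sites. Lemma 4 now provides $\Omega$, $\pi_q$ and $\delta_{i,q}$.

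*Step 2: Changing one coin.* We have $I(\Xi^n,A^n;\Omega|G)\le2\eta n$. With (12), this gives
$$\sum_j\Delta(A_j|\Omega,\Xi^j,A^{j-1})\le3\eta n.$$
Call time $j$ *balanced* if every value of $A_j$ has conditional probability at least $1/(2|\mathcal A|)$ given $(\Omega,\Xi^j,A^{j-1})$. By Pinsker's inequality, the expected number of unbalanced times is $O(\eta)n$.

Let $j(1),\dots,j(n)$ be times determined by $\Omega$, with each value taken $O(1)$ times. Let $E_i$ be an event specified by $(\Omega,\Xi^{j(i)},A^{j(i)})$. Let $E_i^*$ be the event that $E_i$ would hold for at least one value of $A_{j(i)}$, with the other arguments unchanged. Then
$$\sum_i\mathbb P(E_i^*)\le2|\mathcal A|\sum_i\mathbb P(E_i)+O(\eta)n. \tag{13}$$
Indeed, the event $E_i^*\cap\{j(i)=j,\ j\text{ balanced}\}$ is determined by $(\Omega,\Xi^j,A^{j-1})$. On this event, $E_i$ has conditional probability at least $1/(2|\mathcal A|)$.

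*Step 3: Labels are copied.* Below, "for most $i$" means that the expected number of exceptions is $O(\xi)n$.

Fix a port, and let $q$ range over its positions. Consider the predicted incoming word $(B^{\rm out}_{\pi_q(i),q}+\delta_{i,q})_q$. Let $E_i$ be the event that it lies outside $\mathcal K$, and put $j(i)=\max_q\pi_q(i)$. Actual incoming words always lie in $\mathcal K$. By (10) and (13), for most $i$ the prediction is correct and $E_i^*$ does not occur.

For such an $i$, vary the index that the coin $A_{j(i)}$ assigns to this port. The outgoing word $c$ runs through $\mathcal K_\ell$, where $\ell$ is the outgoing label at time $j(i)$. The predicted word is $z+c_I$ for a fixed $z$, where $I=\{q:\pi_q(i)=j(i)\}$, and it stays in $\mathcal K$. By Lemma 3(ii), all the $\pi_q(i)$ coincide and the incoming label is $\ell$.

Write $\pi_w$ for the permutation at the first position of name port $w$, and $\tau_u$ for that of table port $u$. Applying the last conclusion once to a table port and once to a name port, we find that for most $i$,
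$$T_i^u(w)=\nu_{\pi_w\tau_u(i)}\qquad\text{for all }u\in\mathcal B_1,\ w\in\mathcal B. \tag{14}$$

*Step 4: A finite action.* For permutations $\sigma,\sigma'$ determined by $\Omega$, write $\sigma\approx\sigma'$ if they agree for most $i$. This relation is preserved by composing on either side with permutations determined by $\Omega$.

If $\sigma(i)\ne\sigma'(i)$, the coin at the later of these two times can be changed so that the two name bits differ. The change does not affect the colors. Applying (13) with $j(i)=\max\{\sigma(i),\sigma'(i)\}$ gives two facts.

1. If $\nu_{\sigma(i)}=\nu_{\sigma'(i)}$ for most $i$, then $\sigma\approx\sigma'$. Here $E_i$ is the event that the names differ.
2. Suppose that for most $i$, equality of the two colors implies equality of the two names. Then for most $i$, the colors are equal exactly when $\sigma(i)=\sigma'(i)$. Here $E_i$ is the event that the colors agree and the bits differ.

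By (R1), (14) and the first fact, $\pi_w\tau_u\approx\pi_{wu}\tau_e$ whenever $w,wu\in\mathcal B$. The case $w=e$ gives $\tau_u\approx\pi_e^{-1}\pi_u\tau_e$. With $\sigma_w=\pi_w\pi_e^{-1}$, it follows that
$$\sigma_e=\mathrm{id},\qquad\sigma_w\sigma_u\approx\sigma_{wu}.$$
Let $\hat\sigma$ be the action of $\mathsf F$ on $[n]$ that sends each free generator $u$ to $\sigma_u$. We have $\sigma_{u^{-1}}\approx\sigma_u^{-1}$. Induction on word length then gives $\hat\sigma(w)\approx\sigma_w$ for every $w\in\mathcal B$.

By (R2), (14) and the second fact, $\{w\in\mathcal B:\pi_w\tau_e(i)=\pi_e\tau_e(i)\}\in\mathcal F$ for most $i$. Substituting $x=\pi_e\tau_e(i)$ shows that $\operatorname{Stab}(x)\cap\mathcal B\in\mathcal F$ under $\hat\sigma$ for most $x$.

For some value of $\Omega$, the fraction of failing points is therefore at most $c_0\eta^{1/4}$, where $c_0$ is computable from $\mathcal B$. We choose $\eta$ so that $c_0\eta^{1/4}<\lambda$. This contradicts Lemma 1(2).

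### E. Amplifying the Gap

Parts C and D leave a gap of $\eta p^2$. Take $k$ parallel copies of the channel, with $k\eta p^2\ge g+1$. Codes can be run side by side, so the lower bound of Part C is multiplied by $k$. A strictly causal code for the parallel channel can be run serially on the original channel, so the upper bound of Part D is also multiplied by $k$. Both bounds are computable numbers, so a suitable rational $\theta$ can be computed. ∎

## Appendix C: Proof of Lemma 3

Choose $k\ge2$ with $(|\mathcal L|(k+1))^3<2^{k-1}$. We first construct disjoint affine bases $\mathcal E_\ell$ of $\mathbb F_2^k$ such that no four distinct points of their union $\mathcal E$ sum to zero. Pick the points one at a time. Each new point must avoid all sums of three earlier points, with repetitions allowed. It must also avoid the affine hull of the earlier points of its own basis, which has at most $2^{k-1}$ elements. Fewer than $2^k$ points are excluded, so the construction succeeds.

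Let $d=2k+4$. For $v\in\mathbb F_2^k$ and $y=(y_0,\dots,y_{k+2})$, let $\psi(v,y)$ consist of $y$, the $k$ bits $v_t+y_0+y_t$ for $t\in[k]$, and the sum of all these bits. Then $\psi$ is a linear bijection onto the even-weight words of $\mathbb F_2^d$. Put $\mathcal K_\ell=\psi(\mathcal E_\ell\times\mathbb F_2^{k+3})$.

The coordinates of $\psi$ depend on $y$ through distinct nonzero linear forms, the last of which is $(k+1)y_0+y_{k+1}+y_{k+2}$. This proves (i).

Under the hypothesis of (ii), $\sum_{q\in I}c_q$ is constant on $\mathcal K_\ell$. This set affinely spans the even-weight words, so $I=[d]$. Thus $z=\psi(z',y')$ for some $z'$ with $z'+\mathcal E_\ell\subset\mathcal E$. If $z'\ne0$, choose $v\in\mathcal E_\ell$ and $v'\in\mathcal E_\ell\setminus\{v,v+z'\}$. Then $v,v+z',v',v'+z'$ are four distinct points of $\mathcal E$ with sum zero, which is impossible. Hence $z'=0$ and $z+\mathcal K_\ell=\mathcal K_\ell$. ∎

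## Appendix D: Proof of Lemma 4

We condition on a sparse random sample in order to control pairwise correlations, a device used by Montanari [21]. All implied constants are computable from $m$.

### A. Choosing a Scale

The function $F$ is a polynomial. For distinct sites $v,v'$, let $\iota_{vv'}$ be the mutual information between noisy readings of $v$ and $v'$, given their positions, $G$, and the probes of all other sites. Give each site its own probing rate. The deficiency is then affine in each rate, and its mixed derivative in the rates of $v$ and $v'$ is $\iota_{vv'}$. Hence
$$nF_{ss}=\sum_{v\ne v'\text{ out}}\iota_{vv'},\qquad nF_{tt}=\sum_{v\ne v'\text{ in}}\iota_{vv'},\qquad nF_{st}=\sum_{v\text{ out},\,v'\text{ in}}\iota_{vv'}. \tag{15}$$
In particular, $F$ is convex in each variable.

A probe of rate one can be simulated from a pair test, and the simulation maps uniform bits to uniform bits. Thus $F(1,0),F(0,1)\le p^2$. By convexity, $F(s,0)\le sp^2$ and $F(0,t)\le tp^2$.

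Put $\varphi(s,t)=F(s,t)/(st)$. Convexity gives $F(s,t)\le(s/s')F(s',t)+F(0,t)$ for $s\le s'$, and similarly in $t$. Therefore
$$\varphi(s,t)\le\varphi(s',t')+2p\qquad(p\le s\le s'\le1,\ \ p\le t\le t'\le1). \tag{16}$$
Since $F(1,1)\le2$, we have $0\le\varphi\le3$ on $[p,1]^2$.

Among the $1/\eta$ numbers $p,4p,\dots,\eta/4$, there is consequently an $x$ with $\varphi(4x,4x)-\varphi(x,x)\le3\eta$. Put $\beta=\varphi(x,x)$. By (16), $\beta\ge\alpha\kappa-O(\eta)$ and
$$F(s,t)=\beta st+O(\eta x^2)\qquad\text{on }[x,4x]^2. \tag{17}$$

Draw $(s,t)$ uniformly from $[2x,3x]^2$. The mean of $F_{st}$ is the mixed difference of $F$ at the four corners, divided by $x^2$. By convexity, the mean of $F_{ss}$ at fixed $t$ is at most
$$x^{-2}\big[F(4x,t)-F(3x,t)-F(2x,t)+F(x,t)\big].$$
A similar bound holds for $F_{tt}$. So (17) gives
$$\mathbb EF_{st}\ge\alpha\kappa-O(\eta),\qquad\mathbb EF_{ss}=O(\eta),\qquad\mathbb EF_{tt}=O(\eta). \tag{18}$$
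Probe the sites at these random rates, and let $\Omega$ consist of $G$ and the outcome. On average at most $6xn\le2\eta n$ bits are read.

### B. Information and Covariance

Take two $\pm1$ variables with means $\mu,\mu'$ and covariance $c$. Flip each independently with probability $1/3$. The resulting joint law is $r_{\varepsilon\varepsilon'}+\varepsilon\varepsilon'c/36$, where
$$r_{\varepsilon\varepsilon'}=\tfrac14(1+\varepsilon\mu/3)(1+\varepsilon'\mu'/3)\ge\tfrac19,\qquad\varepsilon,\varepsilon'\in\{\pm1\}.$$
With $f(y)=(1+y)\ln(1+y)-y$, the mutual information is
$$\frac1{\ln2}\sum_{\varepsilon,\varepsilon'}r_{\varepsilon\varepsilon'}\,f\!\left(\frac{\varepsilon\varepsilon'c}{36r_{\varepsilon\varepsilon'}}\right)\triangleq c^2\chi(\mu,\mu',c).$$
The arguments of $f$ lie in $[-1/4,1/4]$, where $f(y)/y^2$ is smooth and positive. Hence $\chi$ is smooth and positive on $[-1,1]^3$. Moreover,
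$$\chi(0,0,c)=\sum_{l\ge1}\frac{c^{2l-2}}{9^{2l}\,2l(2l-1)\ln2},\qquad\chi(0,0,1)=\alpha.$$
There is thus an absolute constant $\alpha'>0$ such that
$$\alpha'\le\chi(\mu,\mu',c)\le\alpha-\alpha'(1-c^2)+O(|\mu|+|\mu'|). \tag{19}$$

### C. Most of the Information Lies on Nearly Equal Pairs

Index the $2nm$ bits by $a=(v,q)$, and put $\gamma_a=\gamma_q$. For each value of $\Omega$, work in the space $L^2$ of the conditional law. Let $\mu_a$ be the conditional mean of $(-1)^{B_a}$. Put $u_a=(-1)^{B_a}-\mu_a$ if site $v$ was not read, and $u_a=0$ otherwise. Then $\|u_a\|\le1$. Define
$$c_{ab}=\langle u_a,u_b\rangle,\qquad I_{ab}=c_{ab}^2\,\chi(\mu_a,\mu_b,c_{ab}).$$

For distinct sites $v,v'$ and fixed $(s,t)$, the expectation of $\sum_{a\in v,\,b\in v'}\gamma_a\gamma_bI_{ab}$ equals $\iota_{vv'}$ times the probability that neither site is read. Write $\sum_\times$ for a sum over out-bits $a$ and in-bits $b$. By (15) and (18),
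$$\mathbb E\sum\nolimits_\times\gamma_a\gamma_bI_{ab}\ge(\alpha\kappa-O(\eta))n. \tag{20}$$

Write $\sum_=$ for a sum over distinct bits that are both out-bits or both in-bits. We claim that
$$\mathbb E\Big[\sum_a\mu_a^2+\sum\nolimits_=c_{ab}^2\Big]=O(\eta)n. \tag{21}$$
For pairs in distinct sites, this follows from (15), (18) and the lower bound in (19). For the other terms, apply fresh pair tests to all out-sites. Conditioning on $\Omega$ in place of $G$ raises their deficiency to at most $np^2+2\eta n$. By subadditivity, this bounds the sum of the deficiencies of the individual sites. Every pair of positions is tested with probability at least $\gamma_1/m$. Pinsker's inequality then bounds the squared means and the squared covariances within sites. The in-sites are handled in the same way, which proves (21).

Define the operators
$$\Gamma_{\rm out}=\sum_{a\text{ out}}\gamma_a\,u_a\otimes u_a,\qquad\Gamma_{\rm in}=\sum_{b\text{ in}}\gamma_b\,u_b\otimes u_b.$$
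By (21), each has expected squared Hilbert–Schmidt norm at most $(\kappa+O(\eta))n$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum\nolimits_\times\gamma_a\gamma_bc_{ab}^2=\mathbb E\langle\Gamma_{\rm out},\Gamma_{\rm in}\rangle\le(\kappa+O(\eta))n. \tag{22}$$
If the weights $\gamma_a$ in either operator are replaced by $\gamma_a|\mu_a|$, its expected squared norm becomes $O(\eta)n$, again by (21). Hence
$$\mathbb E\sum\nolimits_\times\gamma_a\gamma_bc_{ab}^2(|\mu_a|+|\mu_b|)=O(\sqrt\eta)n.$$
Substituting the upper bound of (19) into (20) and using (22), we obtain
$$\mathbb E\sum\nolimits_\times\gamma_a\gamma_bc_{ab}^2\ge(\kappa-O(\xi^2))n,\qquad\mathbb E\sum\nolimits_\times\gamma_a\gamma_bc_{ab}^2(1-c_{ab}^2)=O(\xi^2)n.$$

Join an out-bit $a$ and an in-bit $b$ by an edge if $c_{ab}^2\ge1-\xi$. Every other pair has $c_{ab}^2\le c_{ab}^2(1-c_{ab}^2)/\xi$. It follows that
$$\mathbb E\sum_{\text{edges}}\gamma_a\gamma_b\ge(\kappa-O(\xi))n. \tag{23}$$

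### D. Extracting the Permutations

If $(a,b)$ is an edge, then $u_b$ is within $\sqrt{2\xi}$ of $u_a$ or of $-u_a$. Two neighbors $b,b'$ of $a$ therefore satisfy $|c_{bb'}|\ge1-\xi-\sqrt{2\xi}\ge1/2$. The same holds with the two sides exchanged.

Let $N(a)$ count the other bits $a'$ on the same side as $a$ with $|c_{aa'}|\ge1/2$. For every edge $(a,b)$, we have $N(b)\ge\deg a-1$ and $N(a)\ge\deg b-1$. Thus
$$4\sum\nolimits_=c_{ab}^2\ \ge\sum_{\text{all bits }a}N(a)\ \ge\sum_{\text{edges}}\left(\frac{\deg a-1}{\deg b}+\frac{\deg b-1}{\deg a}\right).$$
Every edge with an endpoint of degree at least two contributes at least $1/2$ to the last sum. By (21), the expected number of these edges is $O(\eta)n$. Deleting them leaves a matching for which (23) still holds.

For any matching,
$$\kappa n-\sum_{\text{edges}}\gamma_a\gamma_b=\frac12\sum_{a\text{ unmatched}}\gamma_a^2+\frac12\sum_{\text{edges}}(\gamma_a-\gamma_b)^2.$$
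The weights $\gamma_q$ are positive and distinct. So all but an expected $O(\xi)n$ bits are matched to a bit at the same position $q$. For each $q$, extend this partial matching to a permutation $\pi_q$ of $[n]$.

On an edge, both variances are at least $c_{ab}^2\ge1-\xi$, so $|\mu_a\mu_b|\le\xi$. Therefore
$$\left|\mathbb E\big[(-1)^{B_a+B_b}\,\big|\,\Omega\big]\right|\ge1-2\xi.$$
Let $\delta_{i,q}$ be the conditionally more likely value of $B^{\rm in}_{i,q}+B^{\rm out}_{\pi_q(i),q}$. On the matched pairs, it is wrong with conditional probability at most $\xi$. This proves (10). ∎

## Appendix E: Proof of Theorem 3

If $x_0$ is a random choice among the other inputs, the transmitter can simulate it. We therefore assume that $Y$ is a function of $(X,S)$ for every input in use.

### A. Achievability Proof

Write $X=x(T',S)$ with $(U,T')$ independent of $S$. In the causal case, $T'$ lists one input drawn from $P_{X|U,S=s}$ for each $s$. In the strictly causal case, $T'=X$.

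Apply Lemma 2 with $T=U$, $V=\bar Y=Y$ and $\rho>\log(|\mathcal Y||\mathcal Z|)$. Conditions (3) become
$$R<I(U;Y),\qquad R+R_0+H(Y|Z)>I(U;Y)+I(U;Z|Y).$$
They hold for $R=I(U;Y)-\epsilon$ and $R_0=2\epsilon$. Letting $\epsilon\to0$ slowly gives achievability with a key of $o(n)$ bits.

If the entropy inequality is strict, we may take $R_0=0$. Its slack is $H(Y)-H(Q_0)+H(Z|U,Y)$. Both this slack and $I(U;Y)$ are concave under time sharing with the selector included in $U$. The claim without a key follows as in Appendix A.

### B. Converse Proof

Put $U_i=(M,K,Y^{i-1})$. Then $U_i$ is independent of $S_i$, and $U_i-(X_i,S_i)-(Y_i,Z_i)$ is a Markov chain. With strictly causal CSI, $(U_i,X_i)$ is independent of $S_i$. Let $N$ be independent and uniform on $[n]$. Set $U=(N,U_N)$, and take the other variables at time $N$. Their joint law has the required factorization.

Fano's inequality gives
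$$nR\le I(M;Y^n|K)+o(n)\le nI(U;Y)+o(n)$$
and $H(M,K,Y^n)\le nH(Y)+o(n)$. Covertness gives $P_Z\to Q_0$ and $H(Z^n)\ge nH(Z)-o(n)$. Hence
$$nH(Z)-nH(Z|U,Y)-o(n)\le I(M,K,Y^n;Z^n)\le nH(Y)+o(n),$$
which is $H(Y|Z)\ge I(U;Z|Y)-o(1)$.

Apply the support lemma to the conditional laws of $(S,X)$ given $U$, preserving $P_{X|S}$, $H(Y|U)$ and $H(Z|U,Y)$. This keeps the factorization and needs at most $|\mathcal S|(|\mathcal X|-1)+2$ values of $U$. A limit point as $n\to\infty$ lies in $\mathcal D_{\rm C}$ or $\mathcal D_{\rm SC}$, respectively, and has $I(U;Y)\ge R$. ∎
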